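# Discriminacy of the averaged least absolute endpoint for gamma-distributed sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least absolute endpoint is a contrast for sources that are bounded on at least one side. In practice, each endpoint is replaced with the mean of the $q$ most extreme of $N$ observations. If $q/N$ tends to $\alpha>0$, this estimator converges to a different function, to which the known discriminacy property does not apply. This paper asks whether that function has spurious local minima. For independent gamma sources, we prove that its local minima are exactly the source directions. This holds for any number of sources, arbitrary and possibly unequal shapes, and every $\alpha\in(0,1/2]$. Selecting the smaller of the two tail averages is essential, since a single tail average has minima that mix all sources. The result also fails, for $\alpha$ near $1/2$, for some laws arbitrarily close to the exponential. For a finite family of skewed laws under mild regularity conditions, and for fixed $\alpha<1/2$, a weaker property holds: at every local minimum, the largest weight is bounded below independently of the number of sources.

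**Keywords:** Blind source separation; Endpoint estimation; Order statistics; Contrast function; Discriminacy; Gamma distribution

## 1. Introduction

Deflation methods for blind source separation optimize a contrast function by local search. They are reliable when the contrast is *discriminant*, meaning that each local optimum extracts a source. The kurtosis [6] and the range [14] have this property, whereas the entropy need not [15].

Lee, Vrins and Verleysen [10] extended the range approach to sources bounded on one side. Their contrast, the least absolute endpoint (LAE), is the distance from the mean of an output to the nearer end of its support. They prove its discriminacy. Their algorithm, however, minimizes an estimator in which each endpoint is the mean of $q$ extreme order statistics, as in [16]. Any $q\le N/2$ is admitted, and their large-scale experiment uses $q/N=0.02$.

For one-sided sources, averaging changes the problem substantially. Suppose that $n$ sources are bounded below and unbounded above. The LAE is then infinite whenever two weights have opposite signs, that is, on a fraction $1-2^{1-n}$ of the sphere. The averaged criterion is finite there, and a random initialization will usually start there. Does averaging create spurious minima, and how large may $q/N$ be?

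This paper answers the question for gamma sources, in the large-sample limit. This family includes exponential and chi-square sources and ranges from very sparse to nearly Gaussian laws. No value of $q/N$ creates a spurious minimum, in any dimension (Theorem 1).

Earlier proofs of discriminacy rely on additivity. Cumulants, the range and each exact endpoint are sums of functions of the individual weights. The same structure underlies the later guarantees for orthogonally decomposable functions [1] and for contrasts built from generating functions [9]. A tail average has no such structure. Other contrasts based on order statistics appear in [8,11], but we know of no published discriminacy theorem for a tail average at a fixed positive level.

Our proof borrows a device from the study of tail probabilities of gamma sums [3,13]: derivatives with respect to the weights are expressed through the sum with exponential variables added, and unimodality is then applied. Those works treat positive weights with a fixed mean. Global bounds on moments of exponential sums with a fixed variance are given in [4]. Here the weights have both signs and all local minima must be found.

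Section 2 defines the averaged contrast. Section 3 proves its discriminacy, first for two sources with weights of opposite signs and then in general. Section 4 examines the role of the assumptions and treats other skewed laws. Section 5 concludes.

## 2. The averaged endpoint

### 2.1. Contrast function

The sources $s_1,\dots,s_n$ are independent and have densities, zero mean and unit variance. After exact whitening, an output is $X=\sum_iw_is_i$, where $\mathbf w$ is a unit column vector.

For $0<\beta<1$, let $t_\beta$ satisfy $P(X>t_\beta)=\beta$. We write $\mathrm E\{X;\mathcal A\}$ for $\mathrm E\{X1_{\mathcal A}\}$ and define

$$L_\beta(\mathbf w)=\mathrm E\{X;X>t_\beta\}=\int_0^\beta t_b\,db=\min_t\big(\beta t+\mathrm E(X-t)_+\big).\tag{1}$$

The minimum is attained at $t_\beta$ [12]. The function $L_\beta$ is convex and positively homogeneous on $\mathbb R^n$, and $L_\beta(-\mathbf w)=L_{1-\beta}(\mathbf w)$. As $N\to\infty$ with $q/N\to\alpha\in(0,1/2]$, the estimator in [10, Eq. (6)] converges almost surely to the *averaged LAE*

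$$\mathscr C_\alpha(\mathbf w)=\frac1\alpha\min\{L_\alpha(\mathbf w),L_{1-\alpha}(\mathbf w)\}.\tag{2}$$

Local minima are always taken on the unit sphere and need not be strict.

### 2.2. Stable and active pairs

We call $(\mathbf w,\beta)$ *stable* if $\mathbf w$ is a local minimum of $L_\beta$, and *active* if $L_\beta(\mathbf w)\le L_{1-\beta}(\mathbf w)$. Both properties are preserved by the reflection $(\mathbf w,\beta)\mapsto(-\mathbf w,1-\beta)$ and by deleting sources of zero weight. If $\mathbf w$ is a local minimum of $\mathscr C_\alpha$, a level attaining the minimum in (2) gives a pair that is stable and active.

Let $(\mathbf w,\beta)$ be stable and put $L=L_\beta(\mathbf w)>0$. Suppose that $F\ge L_\beta$ is twice differentiable and $F(\mathbf w)=L$. Then $F(\cdot)-L\|\cdot\|$ has an unconstrained local minimum at $\mathbf w$, so

$$\nabla F(\mathbf w)=L\mathbf w,\qquad \nabla^2F(\mathbf w)\succeq L(\mathbf I-\mathbf w\mathbf w^{\mathrm T}).\tag{3}$$

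We also use the standard formulas [2]

$$\nabla L_\beta=\mathrm E\{\mathbf s;X>t_\beta\},\qquad \nabla^2L_\beta=p_X(t_\beta)\operatorname{Cov}(\mathbf s\mid X=t_\beta).\tag{4}$$

They follow from (1) by the implicit function theorem, wherever the density $p_X$ is positive and both it and the conditional moments of order at most two are continuous in $(\mathbf w,t)$. If $\nabla L_\beta=L\mathbf w$ and the Hessian exceeds $L\mathbf I$ on $\mathbf w^\perp$, then $\mathbf w$ is a strict local minimum.

**Lemma 1** (*Inactive pairs*). *The pair $(\mathbf w,\beta)$ is not active in either of the following cases.*

(a) *$t_\beta=0$ and $\beta\ne1/2$.*

(b) *$t_\beta>0$, and $\mathrm E\{X;|X|>u\}$ is non-negative for all $u>0$ and positive for large $u$.*

**Proof.** In case (a), the strictly concave function $b\mapsto L_b(\mathbf w)$ has its maximum at $\beta$. In case (b), put $t=t_\beta$. Fubini's theorem gives

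$$\mathrm E(X-t)_+-\mathrm E(-X-t)_+=t\int_t^\infty \mathrm E\{X;|X|>u\}\,\frac{du}{u^2}>0.$$

Hence $L_\beta(\mathbf w)>\beta t+\mathrm E(-X-t)_+\ge L_\beta(-\mathbf w)$. □

## 3. Discriminacy for gamma sources

Let $\gamma_1,\dots,\gamma_n$ be independent, with densities $x^{k_i-1}e^{-x}/\Gamma(k_i)$ on $(0,\infty)$, and let $s_i=(\gamma_i-k_i)/\sqrt{k_i}$. Changing the signs of some sources only reflects the sphere and does not affect the following statement.

**Theorem 1** (*Discriminacy of the averaged LAE*). *For every $n\ge2$, all shapes $k_1,\dots,k_n>0$ and every $\alpha\in(0,1/2]$, the local minima of $\mathscr C_\alpha$ are exactly the signed basis vectors $\pm\mathbf e_1,\dots,\pm\mathbf e_n$. All of them are strict.*

Stable pairs that mix sources do exist. We shall show that none of them is active.

### 3.1. Properties of gamma mixtures

Put $c_i=w_i/\sqrt{k_i}$, $Y=\sum_ic_i\gamma_i$, $m=\mathrm EY$ and $K=\sum_ik_i$, so that $X=Y-m$. Let $\varepsilon,\varepsilon'$ be further independent standard exponential variables. Denote by $f$, $f_i$ and $f_{ij}$ the densities of

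$$Y,\qquad Y+c_i\varepsilon,\qquad Y+c_i\varepsilon+c_j\varepsilon'.$$

Linear combinations of independent gamma variables are self-decomposable, and every self-decomposable law is unimodal [17]. Hence all these densities are unimodal.

Direct integration and partial fractions give

$$P(Y+c_i\varepsilon>y)-P(Y>y)=c_if_i(y),\qquad (c_i-c_j)f_{ij}=c_if_i-c_jf_j.\tag{5}$$

The identity $\mathrm E\{\gamma_ih(\gamma_i)\}=k_i\mathrm Eh(\gamma_i+\varepsilon)$ then yields

$$f(y)\,\mathrm E\{\gamma_i\mid Y=y\}=k_if_i(y),\qquad yf(y)=\sum_ik_ic_if_i(y)\qquad(y\neq0),\tag{6}$$

$$\mathrm E\{X;Y>y\}=\sum_ik_ic_i^2f_i(y).\tag{7}$$

The function $\mathrm E(Y-y)_+$ is smooth in $(\mathbf c,y)$ for $y\ne0$. Indeed, $Y=T\sum_ic_iD_i$, where $T$ is gamma with shape $K$ and $\mathbf D$ is an independent, bounded Dirichlet vector, and $(x,y)\mapsto\mathrm E(xT-y)_+$ is smooth for $y\neq0$. Thus (4) applies whenever the quantile $y_0=m+t_\beta$ is non-zero.

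The next conditions hold even if $y_0=0$. Let $(\mathbf w,\beta)$ be stable with no zero weight. Keeping $y_0$ fixed, take $F=\beta(y_0-m)+\mathrm E(Y-y_0)_+$ in (3). We have $\partial F/\partial c_i=k_i(P(Y+c_i\varepsilon>y_0)-\beta)$. The characteristic function of $Y+c_i\varepsilon$ is integrable, so Fourier inversion shows that $F$ is $C^2$ near $\mathbf w$, with

$$\frac{\partial^2F}{\partial w_i\partial w_j}=\big(\sqrt{k_ik_j}+\delta_{ij}\big)f_{ij}(y_0).\tag{8}$$

By (5), the first condition in (3) gives

$$f_i(y_0)=L\ \text{ for all }i,\qquad f_{ij}(y_0)=L\ \text{ whenever }c_i\ne c_j.\tag{9}$$

**Lemma 2** (*Skewness for positive weights*). *If all $c_i>0$, then $\Delta(u)=\mathrm E\{X;|X|>u\}$ is non-negative, and it is positive for $u\ge m$.*

**Proof.** The second claim holds because $X>-m$. Since $\Delta(0)=0$, a negative value would produce a negative minimum at some $u\in(0,m)$. There $\Delta'(u)=0$, so $f(m-u)=f(m+u)$.

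On $(0,\infty)$, the density $f$ is proportional to $y^{K-1}\mathrm E\exp(-y\sum_iD_i/c_i)$. It is therefore analytic and is constant on no interval. Its mode must then lie between $m-u$ and $m+u$, and unimodality gives

$$f(m+u-z)\ge f(m-u-z)\qquad\text{for all }z\ge0.$$

Averaging over $z=c_i\varepsilon$ yields $f_i(m+u)\ge f_i(m-u)$. By (7),

$$\Delta(u)=\sum_ik_ic_i^2\big(f_i(m+u)-f_i(m-u)\big)\ge0,$$

a contradiction. □

### 3.2. Two sources with weights of opposite signs

Rescale the output so that

$$Y=a\gamma_1-b\gamma_2,\qquad a=\frac2{1+\omega},\quad b=\frac2{1-\omega},\quad |\omega|<1.$$

Thus $1/a+1/b=1$. We keep the notation $X=Y-m$ and set $d=b-a=4\omega/(1-\omega^2)$.

Let $A(y)$ and $B(y)$ be the conditional means of $a\gamma_1$ and $b\gamma_2$ given $Y=y$, and let $V(y)$ be their common conditional variance. Then $A-B=y$. For $y>0$,

$$f(y)\ \propto\ e^{-y/a}\int_0^\infty x^{k_2-1}(x+y)^{k_1-1}e^{-x}\,dx,\tag{10}$$

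and the integrand is proportional to the conditional density of $b\gamma_2$. It follows that

$$V=k_1B+k_2A-AB,\qquad yA'=A-V,\qquad yB'=B-V.\tag{11}$$

The first identity comes from integrating the derivative of $x^{k_2}(x+y)^{k_1}e^{-x}$. The others come from substituting $x=yz$ and differentiating in $y$.

The same substitution, and its counterpart for $y<0$, give

$$M(y)\doteq\frac{2yf'(y)}{f(y)}=2K-2-A-B-\omega y\qquad(y\ne0).\tag{12}$$

By (6) and (7),

$$\mathrm E\{X;Y>y\}=f(y)(aA+bB)=\frac{a+b}2f(y)\big(2K-2-M(y)-2\omega y\big).\tag{13}$$

If $K>1$, then $f$ is continuous at $0$ and $A(0)=B(0)=K-1$, so (13) also holds there with $M(0)=0$.

Finally, (11), (12) and the relation $m(1-\omega^2)=2(k_1-k_2)-2K\omega$ give a Riccati equation on $y>0$:

$$2yM'=M(2K-2-M-2\omega y)+(1-\omega^2)\,y\,(y-m-d).\tag{14}$$

The next two lemmas show that stability places the mode above the mean, and that this forces the skewness needed in Lemma 1.

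**Lemma 3** (*Consequences of stability*). *If the pair is stable and $y_0>0$, then*

$$y_0<m,\qquad k_1>\max\{1,k_2\},\qquad\omega>0,\qquad M(m)>0.$$

**Proof.** Conditions (3), (4), (6) and (9) give a number $\lambda>0$ such that, at $y_0$,

$$A=\lambda k_1a,\qquad B=\lambda k_2b,\qquad V\Big(\frac1{k_1a^2}+\frac1{k_2b^2}\Big)\ge\lambda.\tag{15}$$

The left side of the inequality is the non-zero eigenvalue of the conditional covariance of the sources. These conditions are unaffected by the rescaling.

For $y>0$, define

$$S=\frac{k_1}A+\frac{k_2}B=1+\frac V{AB},\qquad h=yS'=V\Big(\frac{k_1}{A^2}+\frac{k_2}{B^2}\Big)-S.$$

Then $S(y_0)=1/\lambda$, so $\lambda<1$ and $0<y_0=\lambda m<m$. The inequality in (15) says that $h(y_0)\ge0$.

We need a second form of this inequality. Since $V(y_0)=\lambda(1-\lambda)k_1k_2ab$ and $k_1a/b+k_2b/a=K-\omega m$, it reads $(1-\lambda)(K-\omega m)\ge1$. By (12), $M(y_0)=2(1-\lambda)K-2$. Hence

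$$M(y_0)\ge2\omega(m-y_0).\tag{16}$$

*Step 1: $k_1>1$.* Differentiating the conditional density gives

$$B'=(k_1-1)\operatorname{Cov}\big(b\gamma_2,(b\gamma_2+y)^{-1}\mid Y=y\big),$$

and this covariance is negative. If $k_1\le1$, then $B'\ge0$ and $A'>0$, so $h<0$, which is excluded. Thus $k_1>1$, and $\rho\doteq-B'$ is positive on $(0,\infty)$.

*Step 2: $k_1a^2<k_2b^2$.* Differentiating $h$ with the help of (11), we obtain

$$yh'=\Big(\frac{k_1B}A+\frac{k_2A}B-1\Big)h+V^2\Big(\frac1B-\frac1A\Big)\Big(\frac{k_2}{B^2}-\frac{k_1}{A^2}\Big).$$

Suppose that $k_1a^2\ge k_2b^2$. By (15), the last factor is non-negative at $y_0$. It is positive afterwards, because $y(\log(A/B))'=V(1/B-1/A)>0$. The linear equation above then gives $h>0$ on $(y_0,\infty)$, so $S$ increases from $S(y_0)>1$. But $A\to\infty$ and $B\to k_2$ as $y\to\infty$, so $S\to1$. This is a contradiction.

Since $m>0$, we also have $k_1a>k_2b$. With $r=b/a$, the two inequalities read $k_2r<k_1<k_2r^2$. Hence $r>1$, $\omega>0$ and $k_1>k_2$.

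*Step 3: $M(m)>0$ when $k_2r\ge1$.* Put $W=M-2\omega(m-y)$. Equation (14) becomes

$$2yW'=p(y)W+(1-\omega^2)(m-y)(\bar y-y),\qquad\bar y=d(K-1-\omega m),$$

for a continuous function $p$. Moreover,

$$\frac{\bar y-m}a=k_2r^2-\frac{k_1}r-(r-1)>(r-1)(k_2r-1)\ge0.$$

The forcing term is thus positive on $[y_0,m)$. Since $W(y_0)\ge0$ by (16), we get $M(m)=W(m)>0$.

*Step 4: $M(m)>0$ when $k_2r<1$.* In this case $k_2<1$ and

$$m=a(k_1-k_2r)<ak_2r(r-1)<d.$$

Differentiating $y\rho=V-B$ twice gives

$$y\rho'=\rho(A-k_1)+(1-\rho)(k_2-B),\qquad y\rho''=(A+B-K-1)\rho'+2\rho(1-\rho).$$

Where $\rho=1$, we have $V=A$, hence $(k_1-A)B=(1-k_2)A>0$ and $\rho'<0$. So once $\rho$ is below $1$, it stays below $1$.

On that half-line, $\rho'<0$. Otherwise the second equation would keep $\rho'$ non-negative from some point on, and $B'=-\rho$ would drive $B$ below zero.

Now suppose that $M(m)\le0$. By (16), $M$ has a zero $y_1\in(y_0,m]$, where (14) gives

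$$M'(y_1)=-2\omega\Big(1+\frac{m-y_1}d\Big)<0.$$

Since $M'=2\rho-1-\omega$, we have $\rho(y_1)<1$. The properties of $\rho$ then imply $M'(y)>M'(y_1)$ for all $0<y<y_1$. Using $y_1-y_0<d$, we find

$$M(y_0)<2\omega(y_1-y_0)\Big(1+\frac{m-y_1}d\Big)\le2\omega(m-y_0),$$

contrary to (16). □

**Lemma 4** (*Skewness for opposite signs*). *Suppose that $k_1>1$, $\omega>0$, $m>0$ and $M(m)>0$. Then $\Delta(u)=\mathrm E\{-X;|X|>u\}$ is non-negative, and it is positive for large $u$.*

**Proof.** Put $\ell=2f'/f$. For $y>0$, set $x=(y-m)/m$ and $g(y)=\ell(y)+2\omega x$. By assumption, $g(m)>0$. The integral in (10) increases with $y$, so $\ell\ge-2/a$ and $g(y)\to\infty$ as $y\to\infty$.

At a zero of $g$, equation (14) gives

$$2yg'=x\,(C-4m\omega^2x^2),\qquad C=m(1+3\omega^2)-4(K-3)\omega.$$

It follows that $g$ cannot be negative throughout an interval bounded by two zeros on the same side of $m$. Indeed, the signs of $g'$ at the ends would make $C-4m\omega^2x^2$ non-positive at the zero nearer to $m$ and non-negative at the farther one, although it strictly decreases with $|x|$. Consequently:

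(i) $g\ge0$ on $[m,\infty)$;

(ii) if $0<u<m$ and $g(m-u)>0$, then $g\ge0$ on $[m-u,\infty)$.

We have $\Delta(0)=\Delta(\infty)=0$ and $\Delta'(u)=u(f(m+u)-f(m-u))$. Since $b>a$, the left tail of $f$ is the heavier one, so $\Delta$ is positive for large $u$.

Suppose that $\Delta$ has a negative minimum at $u$. Then $f(m+u)=f(m-u)$, and (13) shows that $\Delta(u)$ has the sign of

$$Q=4\omega u+M(m+u)-M(m-u).$$

By (i), $\ell(m+u)\ge-2\omega u/m$.

If $u<m$, then $\int_{m-u}^{m+u}g=\int_{m-u}^{m+u}\ell=0$. Since $g(m)>0$, property (ii) forces $g(m-u)\le0$, that is, $\ell(m-u)\le2\omega u/m$. Therefore

$$Q\ge4\omega u-(m+u)\frac{2\omega u}m-(m-u)\frac{2\omega u}m=0.$$

If $u>m$, the condition $\Delta''(u)\ge0$ gives $\ell(m-u)\ge-\ell(m+u)$. Therefore

$$Q\ge4\omega u+2m\,\ell(m+u)\ge0.$$

The last display also holds for $u=m$, because $M(0)=0$. Every case contradicts $\Delta(u)<0$. □

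**Lemma 5** (*Two sources*). *For two sources, no pair with $w_1w_2<0$ is both stable and active.*

**Proof.** Take a stable pair. If $y_0\ne0$, reflection and relabelling let us assume that $y_0>0$ in the notation above. Lemma 3 gives $t_\beta<0$ and the hypotheses of Lemma 4. Lemma 1(b), applied to the reflected pair, shows that it is not active.

Now let $y_0=0$. The continuous function $\sum_ik_ic_if_i(y)$ has the sign of $y$ by (6), so it vanishes at $0$. By (9), $m=0$. Thus $t_\beta=0$ and $\beta=P(D>\mu)$, where $D=\gamma_1/(\gamma_1+\gamma_2)$ and $\mu=k_1/K$.

Suppose that the shapes differ, say $k_1>k_2$. The function $\psi(x)=x^{k_1}(1-x)^{k_2}$ satisfies

$$\frac{\psi'}\psi=\frac{K(\mu-x)}{x(1-x)}.$$

Since $\mu>1/2$, we have $\psi(\mu+u)<\psi(\mu-u)$ for $0<u\le1-\mu$. Each level of $\psi$ is therefore reached closer to $\mu$ on the right than on the left. The density of $D$ is proportional to $|\psi'(x)|/|x-\mu|$, so taking $\psi$ as the integration variable on each side gives $\beta>1/2$. Lemma 1(a) applies.

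Suppose finally that $k_1=k_2$. Lemma 3 excludes stable pairs with $y_0\ne0$. The only candidates with opposite signs thus have $w_1=-w_2$ and $\beta=1/2$. If such a point were a local minimum of $L_{1/2}$, it would be isolated among local minima, hence strict. By continuity, $L_\beta$ would then have a local minimum nearby for some $\beta\ne1/2$, which has just been excluded. □

### 3.3. Any number of sources

**Lemma 6** (*Reduction*). *Let $(\mathbf w,\beta)$ be stable, with $n\ge2$ and no zero weight.*

(a) *If the weights have both signs, then $n=2$.*

(b) *If all weights are positive, then $t_\beta>0$.*

**Proof.** Put $\mathbf u=(\sqrt{k_1},\dots,\sqrt{k_n})^{\mathrm T}$, and group the indices into classes $I$ on which $c_i$ is constant. Write $f_I$ for the common value of $f_{ij}(y_0)$ when $i,j\in I$. If $\mathbf v$ is orthogonal to both $\mathbf u$ and $\mathbf w$, then (3), (8) and (9) give

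$$0\le\mathbf v^{\mathrm T}(\nabla^2F-L\mathbf I)\mathbf v=\sum_I(f_I-L)\Big[\Big(\sum_{i\in I}u_iv_i\Big)^2+\sum_{i\in I}v_i^2\Big].\tag{17}$$

(a) Let $c_i>0>c_j$. By (9),

$$f_i(y_0)=f_{ij}(y_0)=\mathrm Ef_i(y_0+|c_j|\varepsilon).$$

Since $f_i(y_0)>0$ and $f_i$ is integrable, $f_i$ cannot be non-increasing on $[y_0,\infty)$. By unimodality it is non-decreasing on $(-\infty,y_0]$. Hence

$$f_{ii}(y_0)=\mathrm Ef_i(y_0-c_i\varepsilon)<L.$$

The mirror argument gives $f_{jj}(y_0)<L$. So $f_I<L$ for every class. If $n\ge3$, a non-zero $\mathbf v$ is available, and (17) fails.

(b) Suppose that $y_0\le m$. By (6) and (9), $y_0f(y_0)=mL$, so $f(y_0)\ge f_i(y_0)$ for each $i$.

We claim that $f\ge f_i$ on all of $(0,y_0]$. The value $f_i(x)$ is an average of $f$ to the left of $x$, so a point with $f(x)<f_i(x)$ lies beyond the mode of $f$. Since $c_if_i'=f-f_i$, we have

$$\big(e^{y/c_i}(f-f_i)\big)'=e^{y/c_i}f'\le0\qquad(y\ge x).$$

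The inequality $f<f_i$ would thus persist up to $y_0$. This proves the claim.

Hence $f_i$ is non-decreasing up to $y_0$, and $f_{ij}(y_0)=\mathrm Ef_i(y_0-c_j\varepsilon)<L$ for all $i,j$. By (9), all the $c_i$ are equal. Then $\mathbf w$ is parallel to $\mathbf u$, and any non-zero $\mathbf v\perp\mathbf w$ violates (17). □

**Proof of Theorem 1.** Suppose that a local minimum has at least two non-zero weights. Deleting the other sources leaves a stable and active pair. Weights of both signs are excluded by Lemmas 6(a) and 5. Otherwise, reflection makes all weights positive, and Lemmas 6(b), 2 and 1(b) show that the pair is not active. Hence every local minimum is a signed basis vector.

Conversely, let $(\mathbf e_i,\beta)$ be active. The median of a gamma law is strictly below its mean [5]. Together with Lemmas 1 and 2, applied to this single source, this gives $t_\beta<0$, that is, $0<y_0<m$. By (6) and (7),

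$$L=f_i(y_0)=\frac{y_0}mf(y_0)<f(y_0).$$

By (4), the gradient of $L_\beta$ is $L\mathbf e_i$ and its Hessian on $\mathbf e_i^\perp$ is $f(y_0)\mathbf I$. So each active branch of (2) has a strict local minimum at $\mathbf e_i$. An inactive branch remains larger nearby, by continuity. Since $\mathscr C_\alpha$ is even, the same conclusion holds at $-\mathbf e_i$. □

**Corollary 1** (*Deflation*). *Under the assumptions of Theorem 1, choose successively any local minimum of $\mathscr C_\alpha$ restricted to the unit vectors orthogonal to those already chosen. The $n$ outputs are the sources, up to order and sign.*

**Proof.** By induction, the feasible set at each step is the unit sphere of the remaining sources, to which Theorem 1 applies. □

## 4. The role of the assumptions

### 4.1. Two counterexamples

For symmetric sources, it suffices to minimize one endpoint, as Erdogan does [7]. For gamma sources, the averaged version of that criterion is not discriminant.

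**Lemma 7** (*One tail is not enough*). *Take $n\ge2$ gamma sources, and let $T$ be gamma with shape $K=\sum_ik_i$. If $\alpha<P(T>K+1)$, then the vector with entries $w_i=\sqrt{k_i/K}$ is a strict local minimum of $L_\alpha$.*

**Proof.** All the $c_i$ equal $K^{-1/2}$, so all the $f_i$ coincide and $\nabla L_\alpha=L\mathbf w$ with $L=f_1(y_0)$. Let $x$ be the upper $\alpha$-quantile of $T=\sum_i\gamma_i$. Given $T=x$, the vector $(\gamma_i/x)_i$ is Dirichlet. The conditional covariance of the sources on $\mathbf w^\perp$ is therefore $x^2/(K(K+1))$ times the identity. This exceeds $L/f(y_0)=x/K$ when $x>K+1$. □

For two exponential sources, the condition is $\alpha<4e^{-3}\approx0.199$. The bound tends to $1/2$ as $K\to\infty$. The minimum in (2), introduced in [10] to cope with the unknown signs of the sources, is what removes these spurious solutions.

Theorem 1 also does not extend to all laws near the gamma family.

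**Lemma 8** (*Nearby laws*). *Take two standardized sources obtained from the density $\theta(x)=p(1-x)^{p-1}$ on $(0,1)$, where $p\ge1$. For all $\alpha$ sufficiently close to $1/2$, the function $\mathscr C_\alpha$ has a local minimum that mixes both sources.*

**Proof.** By symmetry, $\mathbf w=(1,-1)^{\mathrm T}/\sqrt2$ is a critical point of $L_{1/2}$, with $t_{1/2}=0$. Let $U,U'$ be the unstandardized sources. Given $U=U'$, their common value has density proportional to $\theta^2$; call its variance $v$. Direct integration gives

$$v\int_0^1\theta^2=\frac1{4(2p+1)},\qquad\mathrm E|U-U'|=\frac{2p}{(p+1)(2p+1)}.$$

By (4), the ratio of the tangential Hessian to $L$ is

$$\frac{8v\int_0^1\theta^2}{\mathrm E|U-U'|}=\frac{p+1}p>1.$$

Thus $\mathbf w$ is a strict local minimum of $\mathscr C_{1/2}$. By continuity, a local minimum persists nearby for $\alpha$ close to $1/2$. □

As $p\to\infty$, these standardized laws converge to the standardized exponential law.

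### 4.2. General skewed sources

Part of the mechanism survives without the gamma assumption.

**Theorem 2** (*No diffuse local minima*). *Fix $\alpha\in(0,1/2)$ and a finite family of standardized densities. Suppose that each has a finite third absolute moment, a non-zero third moment, and a characteristic function that is $O(|\xi|^{-a})$ for some $a>0$. There is $\eta>0$ such that, for any number of independent sources with laws in this family, every local minimum of $\mathscr C_\alpha$ satisfies $\max_i|w_i|\ge\eta$.*

**Proof.** Change signs so that $\kappa_i=\mathrm Es_i^3>0$. If the claim fails, there is a sequence of stable and active pairs $(\mathbf w,\alpha)$ with $\max_i|w_i|\to0$. Delete the zero weights.

For some $a'>0$, every characteristic function in the family has modulus at most $(1+\xi^2)^{-a'}$. Also,

$$1+w_j^2\xi^2\ge(1+\zeta^2\xi^2)^{w_j^2/\zeta^2}\qquad\text{whenever }|w_j|\le\zeta.$$

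So the characteristic functions of the sums $\sum_{j\ne i}\pm w_js_j$ are eventually dominated by a multiple of $(1+\xi^2)^{-2}$. By the central limit theorem and Fourier inversion, their densities and the first two derivatives converge uniformly to those of the standard normal density $\phi$. The convergence is uniform in $i$ and in the signs.

Moreover, $t_\alpha\to z>0$, the upper normal $\alpha$-quantile. Put $\tau=-\phi'(z)>0$.

Fix $t=t_\alpha$, let $g$ be the density of $X-w_is_i$, and take $F=\alpha t+\mathrm E(X-t)_+$. Taylor's formula gives, uniformly in $i$,

$$\frac1{w_i}\frac{\partial F}{\partial w_i}=g(t)+\tfrac12\kappa_i\tau w_i+o(|w_i|),$$

$$\frac{\partial^2F}{\partial w_i^2}=\mathrm E\{s_i^2g(t-w_is_i)\}=g(t)+\kappa_i\tau w_i+o(|w_i|).$$

By (3), the first expression equals $L$ and the second is at least $L(1-w_i^2)$. Since $L\le1$, all weights are eventually positive.

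Now replace $s_i$ with $-s_i$, one source at a time. A third-order expansion at each step gives

$$\mathrm E(X-t)_+-\mathrm E(-X-t)_+=\sum_iw_i^3\big(\tfrac13\kappa_i\tau+o(1)\big)>0.$$

By (1), $L_\alpha(\mathbf w)>L_\alpha(-\mathbf w)$, so the pair is not active. This is a contradiction. □

## 5. Conclusion

For independent gamma sources, the averaged LAE is finite everywhere, and its local minima are exactly the sources. The shapes, the number of sources and the averaged fraction $\alpha\in(0,1/2]$ are unrestricted. In this model, the fraction can therefore be chosen on statistical grounds without creating spurious minima in the limiting contrast. A single tail average does have minima that mix sources, but at each of them the opposite tail average is strictly smaller.

The results concern the large-sample limit under exact whitening, and they do not exclude shallow local minima of a finite-sample estimator. They also do not cover the sparse sources of the MLSP 2006 competition, which have an atom at their endpoint. Whether Theorem 1 holds for that law remains open.
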